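\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{example}{Example}
\newcommand{\naf}{\mathit{not}\;}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\ok}{\mathit{ok}}
\newcommand{\val}{\mathit{val}}
\newcommand{\sat}{\mathit{sat}}
\newcommand{\wf}{\mathit{wf}}
\newcommand{\Sum}{\textnormal{\textsc{Sum}}}
\newcommand{\Avg}{\textnormal{\textsc{Avg}}}
\newcommand{\Times}{\textnormal{\textsc{Times}}}
\newcommand{\Count}{\textnormal{\textsc{Count}}}
\newcommand{\Min}{\textnormal{\textsc{Min}}}
\newcommand{\Max}{\textnormal{\textsc{Max}}}
\title{The Size of Modular Unfoldings for Logic Programming with Aggregates}
\author{Claude}
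\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Son, Pontelli and Elkabani give a semantics to programs with aggregates by unfolding them into normal programs, which can be exponentially larger. This paper determines when the growth can be avoided by a \emph{modular} translation: one that replaces each rule independently of the surrounding program, possibly using private auxiliary atoms.

We first consider finite ground programs. If disjunction is allowed in the output, arbitrary aggregates given by Boolean circuits, in bodies or in heads, have a translation of linear size that is \emph{faithful}, i.e., one-to-one on answer sets. If the output must be normal, the least size is characterized, up to a square, by a partly monotone circuit model. Among \Count, \Min, \Max, \Sum, \Avg\ and \Times, with the six usual comparisons and binary integer weights, exactly three cases have no polynomial faithful modular translation into normal programs: \Sum, \Avg\ and \Times\ with $\ne$. For these we prove a worst-case lower bound of $2^{\Omega(\sqrt n/\log n)}$ on $n$ atoms, with no complexity assumption. If answer sets may be duplicated freely, they have translations of polynomial size if and only if $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

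For countably infinite domains, we characterize the aggregates that have a modular translation into countable normal programs with finite rule bodies. The aggregate left open by Son, Pontelli and Elkabani has none.
\end{abstract}

\section{Background and Motivation}

Recursion through aggregates has been given several meanings in answer set programming; see the survey \cite{AFG23}. This paper concerns the semantics of Pelov, Denecker and Bruynooghe \cite{PDB03,PDB07} and of Son, Pontelli and Elkabani \cite{SPE}, later reformulated through conditional satisfaction \cite{SP07,SPT07}.

The approach of \cite{SPE} replaces an aggregate by its \emph{solutions}, the partial assignments that force it to be true. The main theorem there states that the resulting normal program has the same answer sets as those obtained by unfolding relative to a candidate interpretation. Any complete set of solutions may be used \cite[Theorems 2 and 3]{SPE}. Two difficulties remain. First, a complete set can be exponential: for $\Count\ge n/2$ over $n$ atoms, $n$ even, it has at least $\binom{n}{n/2}$ members. Second, on infinite domains a solution can be infinite, and it is left open whether unfolding can still be used \cite[Section 6.1]{SPE}.

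Later work removed the first difficulty for particular aggregates. Liu and You \cite{LY13} encode most standard aggregates compactly by weight constraints, but not \Sum\ and \Avg\ with $\ne$. For these two, recognizing solutions is intractable \cite{SP07}, which is evidence against a small translation only under complexity assumptions.

Following Janhunen \cite{Jan06}, we ask for translations that are
\begin{itemize}
\item \emph{modular}: the replacement of a rule works in every surrounding program;
\item \emph{faithful}: answer sets correspond one-to-one; and
\item \emph{polynomial} in size.
\end{itemize}
The unfolding of \cite{SPE} has the first two properties. For finite ground programs, we show that the third can always be added if disjunction is allowed and the aggregates are given by circuits, and that linear size then suffices (Theorem~\ref{t-disj}). For normal output we characterize the least size of a modular translation up to a square (Theorem~\ref{t-cert}) and classify the standard aggregates (Theorems~\ref{t-easy}--\ref{t-np}). In particular, disjunction is unconditionally necessary for a polynomial, faithful and modular translation of $\Sum\ne\beta$. The argument behind the characterization also settles the modular question for countable domains (Theorem~\ref{t-inf}).

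Section~\ref{s-lang} fixes the language and the notion of replacement. Sections~\ref{s-disj} and~\ref{s-norm} treat disjunctive and normal output, and Section~\ref{s-inf} treats infinite domains. Section~\ref{s-rel} compares the results with earlier work, Section~\ref{s-disc} discusses their scope, and Section~\ref{s-conc} concludes.

\section{Programs with Aggregates and Their Replacements}\label{s-lang}

\subsection{Syntax and Answer Sets}

All programs are ground. Until Section~\ref{s-inf}, programs and domains are finite. An \emph{aggregate atom} $\ell$ has a set of atoms $\mathcal H(\ell)$ as its domain, and whether $M\models\ell$ depends only on $M\cap\mathcal H(\ell)$. A \emph{rule} has a finite body consisting of aggregate atoms, atoms $a$ and literals $\naf a$. Its head is an aggregate atom or a disjunction of atoms, with $\bot$ for the empty disjunction. A program is \emph{nondisjunctive} if no head has two or more disjuncts, and \emph{normal} if it is also aggregate-free. A set of atoms is identified with the corresponding set of facts.

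A \emph{solution} of $\ell$ is a pair $\langle S_1,S_2\rangle$ of disjoint subsets of $\mathcal H(\ell)$ such that every set containing $S_1$ and disjoint from $S_2$ satisfies $\ell$. For $I\subseteq M$, write
\[
I\models_M\ell \quad\text{iff}\quad J\models\ell\text{ for all $J$ with }I\subseteq J\subseteq M.
\]
This holds iff some solution has $S_1\subseteq I$ and $S_2\cap M=\emptyset$; one can take $\langle I\cap\mathcal H(\ell),\mathcal H(\ell)\setminus M\rangle$. Also write $I\models_M a$ if $a\in I$, and $I\models_M\naf a$ if $a\notin M$. All three relations are monotone in $I$.

\begin{definition}
For a rule $r$, $I\models_M r$ means that if $I\models_M L$ for every $L$ in the body, then
\begin{itemize}
\item $I$ contains an atom of the head, when the head is a disjunction;
\item $M\models\ell$ and $M\cap\mathcal H(\ell)\subseteq I$, when the head is an aggregate atom $\ell$.
\end{itemize}
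We write $I\models_M P$ if this holds for all $r\in P$. The set $M$ is a \emph{model} of $P$ if $M\models_M P$. It is an \emph{answer set} if, in addition, no $I\subsetneq M$ has $I\models_M P$.
\end{definition}

For nondisjunctive $P$, the sets $I\subseteq M$ with $I\models_M P$ are the models within $M$ of the positive program $unfolding^*(P(M),M)$ of \cite{SPE}. They are closed under intersection, and the answer sets are those of \cite{SPE}. For aggregate-free programs we obtain the usual answer sets \cite{GL91}.

Circuits have constants, binary AND and OR gates, and NOT gates; \emph{monotone} circuits have no NOT gates. The size of a circuit is its number of nodes, inputs included. The size $|P|$ of a program counts rules and occurrences of atoms. An aggregate atom given by a circuit contributes the size of that circuit. The symbol $\log$ denotes the binary logarithm.

\subsection{Replacements}

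Let $P$ and $Q$ be programs. The atoms of $Q$ that do not occur in $P$ are \emph{auxiliary}, and $N^\circ$ denotes $N$ without its auxiliary atoms. A \emph{context} is a program with no auxiliary atoms.

\begin{definition}
Let $1\le m\le\infty$. The program $Q$ is an \emph{$m$-replacement} for $P$ if, for every nondisjunctive context $R$, the map $N\mapsto N^\circ$ sends the answer sets of $R\cup Q$ onto those of $R\cup P$ and is at most $m$-to-one. A $1$-replacement is called \emph{faithful}.
\end{definition}

The following notions allow us to verify a replacement without reference to contexts.

\begin{definition}
A model $N$ of $Q$ is an \emph{extension} of $V=N^\circ$ if no $K$ with $V\subseteq K\subsetneq N$ has $K\models_N Q$. Its \emph{trace} is $\{K^\circ : K\subseteq N,\ K\models_N Q\}$.

The program $Q$ is an \emph{exact} replacement for $P$ if, among sets $V$ without auxiliary atoms, non-models of $P$ have no extension, and each model has exactly one, with trace $\{I\subseteq V: I\models_V P\}$.
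\end{definition}

\begin{lemma}\label{l-trace}
Let $R$ be any context and $V=N^\circ$. Then $N$ is an answer set of $R\cup Q$ iff $N$ is an extension of $V$ and $V$ is the one and only member $I$ of its trace with $I\models_V R$. Hence an exact replacement gives a bijection of answer sets in every context, disjunctive or not.
\end{lemma}
\pf For $K\subseteq N$ we have $K\models_N R$ iff $K^\circ\models_V R$. Split the minimality condition on $N$ into the cases $K^\circ=V$ and $K^\circ\ne V$. \qed

Exact replacements can therefore be applied one after another, each with fresh auxiliary atoms.

\begin{observation}\label{o-split}
Let $Q=Q_0\cup Q_1$, where each head in $Q_0$ is an auxiliary atom and no head in $Q_1$ involves one. The extensions of $V$ are the answer sets of $Q_0\cup V$ that are models of $Q_1$.
\end{observation}
Indeed, if $N$ is a model of $Q_1$ and $N^\circ\subseteq K\subseteq N$, then $K\models_N Q_1$.

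\begin{lemma}\label{l-nf}
By at most two exact replacements of linear size, any rule can be turned into a program in which aggregates occur only in rules $h\leftarrow\ell$, with $h$ an atom outside $\mathcal H(\ell)$.
\end{lemma}
\pf First, replace each body aggregate $\ell$ by a fresh atom $h$ and add $h\leftarrow\ell$. Second, replace a resulting rule $\ell\leftarrow\mathit{Body}$ by
\[
e\leftarrow\mathit{Body}\qquad h\leftarrow\ell\qquad \bot\leftarrow e,\naf h\qquad
a'\leftarrow\naf a\qquad a\leftarrow e,\naf a'\qquad(a\in\mathcal H(\ell)).
\]
In either step, let $r$ be the replaced rule and split the new program as in Observation~\ref{o-split}. The bodies in $Q_0$ have no auxiliary atoms. For $I\subseteq V$, let $K_I$ consist of $I$ and the auxiliary atoms whose defining bodies hold in $I$ relative to $V$. The only candidate extension of $V$ is $N=K_V$.

Among the $K\subseteq N$ with $K^\circ=I$ and $K\models_N Q_0$, the least is $K_I$. Adding auxiliary atoms to it can only make more bodies of $Q_1$ true. By inspection, $K_I\models_N Q_1$ iff $I\models_V r$. For $I=V$ this shows that $N$ is an extension iff $V$ is a model of $r$, and for general $I$ it gives the trace. \qed

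It remains to replace a single rule $h\leftarrow\ell$. From now on, $D=\mathcal H(\ell)$, $n=|D|$ and $h\notin D$.

\section{A Linear Unfolding into Disjunctive Programs}\label{s-disj}

We adapt the saturation encoding that Alviano, Faber and Gebser \cite{AFG15} gave for a different semantics.

Take a circuit for $\ell$ and push its negations to the inputs, which increases its size by a constant factor. We obtain a monotone circuit with inputs $a^+,a^-$ for $a\in D$ and an output gate $\sat$. For $J\subseteq D$, let $X(J)$ be the set of its nodes that are true when the true inputs are $a^+$ for $a\in J$ and $a^-$ for $a\in D\setminus J$. Then $\sat\in X(J)$ iff $J\models\ell$.

Regard the nodes as auxiliary atoms. The \emph{gate rules} are $g\leftarrow g_1,g_2$ for an AND gate, $g\leftarrow g_1$ and $g\leftarrow g_2$ for an OR gate, and a fact for the constant $1$. Let $Q_\ell$ consist of the gate rules, the rule $h\leftarrow\sat$, and
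\[
a^+\vee a^-\leftarrow\qquad\quad a^+\leftarrow a\qquad\quad a^-\leftarrow\naf a\qquad\quad a^-\leftarrow\sat\qquad\quad(a\in D).
\]

\begin{lemma}\label{l-sat}
$Q_\ell$ is an exact replacement for $h\leftarrow\ell$.
\end{lemma}
\pf Fix $V$ and put $M=V\cap D$. Let $E$ be the closure of $X(M)$ under the gate rules and the rules $a^-\leftarrow\sat$. Then $a^+\in E$ iff $a\in M$. If $M\not\models\ell$, then $E=X(M)$ and $\sat\notin E$. If $M\models\ell$, then $E$ contains $\sat$ and every $a^-$.

Suppose $N$ is a model of $Q_\ell$ with $N^\circ=V$. Every $K$ with $V\subseteq K\subseteq N$ and $K\models_N Q_\ell$ contains $E$, and $V\cup E\models_N Q_\ell$. Thus $N=V\cup E$ is the only candidate extension. It is an extension iff $\sat\in E$ implies $h\in V$, that is, iff $V$ is a model of $h\leftarrow\ell$. Assume this, and let $I\subseteq V$.
\begin{itemize}
\item If $h\in I$, then $I\cup E\models_N Q_\ell$, so $I$ is in the trace.
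\item If $I\not\models_V\ell$, choose $J\not\models\ell$ with $I\cap D\subseteq J\subseteq M$, taking $J=M$ when $M\not\models\ell$. Then $X(J)\subseteq E$ and $\sat\notin X(J)$. Hence $I\cup X(J)\models_N Q_\ell$, and $I$ is in the trace.
\item Conversely, suppose $h\notin I$ and $I=K^\circ$, where $K\subseteq N$ and $K\models_N Q_\ell$. Then $\sat\notin K$. The set $J=\{a:a^+\in K\}$ satisfies $I\cap D\subseteq J\subseteq M$. The disjunctive rules and the gate rules give $X(J)\subseteq K$. So $J\not\models\ell$, and $I\not\models_V\ell$.
\end{itemize}
The trace is therefore $\{I\subseteq V:I\models_V(h\leftarrow\ell)\}$. \qed

\begin{theorem}\label{t-disj}
Let $P$ be a finite ground program whose aggregate atoms, in bodies or heads, are given by Boolean circuits. One can build, rule by rule, an aggregate-free disjunctive program $Q$ of size $O(|P|)$ such that, for every context $R$, the map $N\mapsto N^\circ$ is a bijection from the answer sets of $R\cup Q$ to those of $R\cup P$.
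\end{theorem}
\pf Apply Lemma~\ref{l-nf}, then Lemma~\ref{l-sat}, and compose the bijections of Lemma~\ref{l-trace}. \qed

\begin{example}\rm
Let $\ell$ be $\Sum(\{X\mid p(X)\})\ge0$ over $\{p(1),p(-1)\}$, and consider
\[
h\leftarrow\ell\qquad p(1)\leftarrow h\qquad p(1)\leftarrow p(-1)\qquad p(-1)\leftarrow p(1).
\]
This is the program $P_6$ of \cite{SPE} after Lemma~\ref{l-nf}. Its only model, $\{h,p(1),p(-1)\}$, is an answer set under the semantics of \cite{FPL11}, but not under ours. The translation rejects it by taking $I=\emptyset$ and $J=\{p(-1)\}$. The private atoms $a^+$ are what allow $J$ to differ from $I$. \hfill$\Box$
\end{example}

\section{Unfolding into Normal Programs}\label{s-norm}

Let $u_m(\ell)$ be the least size of a normal $m$-replacement for $h\leftarrow\ell$.

\subsection{A Characterization by Circuits}

\begin{definition}
Consider a circuit whose inputs are the characteristic vectors of two sets $M,I\subseteq D$ and a string $y$ of guess bits. It has outputs $\ok(M,y)$ and $\val(M,y,I)$, and no path from an $I$-input reaches a NOT gate or $\ok$. Call $y$ \emph{admissible} for $M$ if $\ok(M,y)=1$. The circuit is an \emph{$m$-certifier} for $\ell$ if, for every $M\subseteq D$:
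\begin{itemize}
\item[(C1)] the number of admissible guesses is at least $1$ and at most $m$;
\item[(C2)] for each admissible $y$, $\val(M,y,M)=1$ iff $M\models\ell$;
\item[(C3)] for $I\subseteq M$, $I\models_M\ell$ iff $\val(M,y,I)=1$ for some admissible $y$.
\end{itemize}
Let $c_m(\ell)$ be the least size of an $m$-certifier.
\end{definition}

\begin{theorem}\label{t-cert}
For every aggregate atom $\ell$ on $n$ atoms and every $1\le m\le\infty$,
\[
u_m(\ell)=O(c_m(\ell))\qquad\text{and}\qquad c_m(\ell)=O\big((u_m(\ell)+n)^2\big),
\]
with absolute constants. The replacement built from a $1$-certifier is exact.
\end{theorem}
\pf \emph{From certifiers to programs.} Let $Q_0$ contain the gate rules, a rule $g\leftarrow\naf g_1$ for each NOT gate, and the following rules for the input nodes $M_a$, $I_a$ and $y_i$:
\[
a'\leftarrow\naf a\qquad M_a\leftarrow\naf a'\qquad I_a\leftarrow a\qquad
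y_i\leftarrow\naf y_i'\qquad y_i'\leftarrow\naf y_i.
\]
Let $Q=Q_0\cup\{\bot\leftarrow\naf\ok,\ \ h\leftarrow\val\}$. Fix $V$ and put $M=V\cap D$. The program $Q_0\cup V$ has one answer set $N_y$ for each $y$, and the nodes in $N_y$ are those true on input $(M,y,M)$. By Observation~\ref{o-split} and (C2), $N_y$ is an extension iff $y$ is admissible and $V$ is a model of $h\leftarrow\ell$.

The arguments of NOT gates do not depend on $I$. So for $I\subseteq V$, the least $K\subseteq N_y$ with $K^\circ=I$ and $K\models_{N_y}Q_0$ contains exactly the nodes true on $(M,y,I\cap D)$. The trace of an extension $N_y$ is thus
\begin{equation}\label{e-trace}
\{I\subseteq V:\ h\in I\ \text{ or }\ \val(M,y,I\cap D)=0\}.
\end{equation}
For $m=1$, (C3) now shows that $Q$ is exact. For any $m$, (C3) shows that (\ref{e-trace}) contains every $I$ with $I\models_V(h\leftarrow\ell)$. By Lemma~\ref{l-trace}, answer sets of $R\cup Q$ project to answer sets of $R\cup\{h\leftarrow\ell\}$. By (C1), the projection is at most $m$-to-one.

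To see that it is onto, let $V$ be an answer set of $R\cup\{h\leftarrow\ell\}$, with $R$ nondisjunctive. Let $I_0$ be the least set with $I_0\models_V R$. If $I_0\not\models_V\ell$, then $I_0$ also satisfies $h\leftarrow\ell$, so $I_0=V$ and any admissible $y$ gives an answer set $N_y$. Otherwise choose an admissible $y$ with $\val(M,y,I_0\cap D)=1$. A member $I$ of (\ref{e-trace}) with $I\models_V R$ contains $I_0$, hence contains $h$, hence equals $V$. Again $N_y$ is an answer set.

\emph{From programs to certifiers.} Let $Q$ be a normal $m$-replacement of size $s$. Write $Q^N$ for its Gelfond--Lifschitz reduct with constraints omitted, and $L_N(I)$ for the least model of $Q^N\cup I$. A guess $y$ is a set consisting of auxiliary atoms and possibly $h$. With $N=M\cup y$, define
\[
\ok(M,y)=1\ \text{ iff $N$ is an answer set of }Q\cup M,\qquad
\val(M,y,I)=1\ \text{ iff }h\in L_N(I).
\]
Each least model is reached after at most $s$ rounds of rule application, and a round takes $O(s+n)$ gates. In computing $\val$, only bits of $N$ are negated. So the circuit has the required form and size.

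The only answer set of $M\cup\{h\leftarrow\ell\}$ is $M\cup\{h\}$ if $M\models\ell$, and $M$ otherwise. Since $Q$ is an $m$-replacement, and $L_N(M)=N$ for admissible $y$, we obtain (C1) and (C2).

For (C3), let $I\subseteq M$ and $V=M\cup\{h\}$, and use the context
\[
R=I\cup\{a\leftarrow h: a\in M\}.
\]
The proper subsets of $V$ that satisfy $R$ are the sets $J$ with $I\subseteq J\subseteq M$. Such a $J$ satisfies $h\leftarrow\ell$ relative to $V$ iff $J\not\models_M\ell$. Hence $V$ is an answer set of $R\cup\{h\leftarrow\ell\}$ iff $I\models_M\ell$.

Now let $N^\circ=V$. If $h\notin L_N(I)$, then $L_N(I)$ is the least model of $Q^N\cup R$ and differs from $N$. If $h\in L_N(I)$, then the least model of $Q^N\cup R$ is $L_N(M)$. So $N$ is an answer set of $R\cup Q$ iff it is an answer set of $Q\cup M$ and $h\in L_N(I)$. Finally, an admissible $y$ with $\val(M,y,I)=1$ has $h\in L_N(I)\subseteq N$, so that $N^\circ=V$. Together these facts give (C3). \qed

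Recall that a nondeterministic circuit accepts an input if some setting of its additional witness bits makes it output $1$.

\begin{corollary}\label{c-circ}
Let $\ell$ be an aggregate atom with domain $D$ of size $n$.
\begin{itemize}
\item[(i)] For finite $m$, the function $I\mapsto[\,I\models_D\ell\,]$ has a monotone circuit of size $O(m(u_m(\ell)+n)^2)$.
\item[(ii)] $u_\infty(\ell)+n$ is polynomially related to the sum of the nondeterministic circuit sizes of the set of solutions of $\ell$ and of the set $\{M\subseteq D:M\not\models\ell\}$.
\end{itemize}
\end{corollary}
\pf (i) Fix $M=D$ and an admissible $y$. Every NOT gate of the certifier becomes a constant. Take the OR of the at most $m$ resulting circuits.

(ii) Given an $\infty$-certifier, use $y$ as the witness. Condition (C3), with $I=S_1$ and $M=D\setminus S_2$, recognizes solutions, and (C2) recognizes $M\not\models\ell$. Conversely, allow two kinds of admissible guesses. The first is a witness for $M\not\models\ell$, with $\val=0$. The second is a set $S\subseteq M$ and a witness that $\langle S,D\setminus M\rangle$ is a solution, with $\val=[S\subseteq I]$. This is an $\infty$-certifier. \qed

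\subsection{Aggregates with Small Faithful Unfoldings}

The certifiers in this subsection have no guess bits: $\ok$ is constantly $1$, and $\val$ decides $I\models_M\ell$.

\begin{lemma}\label{l-bdd}
If $\ell$ has an ordered binary decision diagram with $s$ nodes, then $c_1(\ell)=O(s+n)$.
\end{lemma}
\pf Assign to each sink its truth value. For a node $v$ that tests $a$ and has successors $v_0,v_1$, put
\[
\val_v=(I_a\vee\val_{v_0})\wedge(\neg M_a\vee\val_{v_1}).
\]
The atom $a$ is not tested again below $v$. By induction, $\val_v=1$ iff every $J$ between $I$ and $M$ is accepted from $v$. \qed

A \emph{standard aggregate} has the form $F\odot\beta$. Here $F$ is one of \Count, \Min, \Max, \Sum, \Avg, \Times, and $\odot$ is one of $<,\le,=,\ge,>,\ne$. Each $a\in D$ has an integer weight $w_a$, and $F$ is applied to the multiset of weights of the true atoms. Let $b$ be the largest bit length of a weight or of the integer $\beta$. As in \cite{AFG23}, the empty sum, product, minimum and maximum are $0$, $1$, $+\infty$ and $-\infty$, and a comparison with an empty average is false.

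We use the fact that a test $\sum_i z_ix_i\ge\theta$, with nonnegative integers $z_i$ written in binary, has a monotone circuit constructible in polynomial time \cite{BW06}.

\begin{theorem}\label{t-easy}
Every standard aggregate other than $\Sum\ne\beta$, $\Avg\ne\beta$ and $\Times\ne\beta$ has an exact normal replacement computable in time polynomial in $n$ and $b$. The atom $\Sum\ne\beta$ has one of size $O(n^22^b)$.
\end{theorem}
\pf We build certifiers and apply Theorem~\ref{t-cert}. There are decision diagrams of width $3$ for \Min\ and \Max, of width $n+1$ for \Count, and of width $O(n2^b)$ for \Sum. These cases follow from Lemma~\ref{l-bdd}.

For the others, note that $\models_M$ distributes over conjunctions of aggregates. With $\odot$ different from $\ne$, the atom $\Avg\odot\beta$ is the conjunction of $\Count\ge1$ and $\Sum\odot0$ with weights $w_a-\beta$. Splitting equalities, shifting bounds and changing signs leaves two cases: $\Sum\ge\beta$, and $\epsilon\cdot\Times\ge\beta$ with $\epsilon=\pm1$.

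For $\Sum\ge\beta$, the least sum between $I$ and $M$ takes the positive weights in $I$ and the negative weights in $M$. Comparing it with $\beta$ is a threshold test, with nonnegative weights, in the bits $I_a$ and $\neg M_a$.

For $\epsilon\cdot\Times\ge\beta$ with $\beta\ge1$, we have $I\models_M\ell$ iff three conditions hold: $M\models\ell$; every atom of $M$ with negative weight is in $I$; and $\prod_{a\in I}|w_a|\ge\beta$. The first excludes zero weights from $M$, so these can be ignored in the third. The third is then trivial for $\beta=1$. Otherwise it is a threshold test with weights $\ln|w_a|$. Since $\ln\beta-\ln(\beta-1)\ge1/\beta$, it suffices to compute the logarithms with error below $1/(4(n+1)\beta)$. This takes polynomial time.

For $\beta\le0$, a set violating $\ell$ has no zero weights. It still violates $\ell$ after adding one atom of positive weight, or two of negative weight. Let $M'$ be the set of atoms of $M$ with nonzero weight. Every violating subset of $M$ is then contained in a violating set of the form $M'$ or $M'\setminus\{a\}$. Thus $I\models_M\ell$ iff each of these at most $n+1$ sets either satisfies $\ell$ or omits an atom of $I$. This test is positive in $I$. \qed

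\subsection{Aggregates without Small Faithful Unfoldings}

We need a hard monotone function with a short encoding as a sum. Let $q$ be prime and $2\le2t\le k\le q$. A \emph{graph} is a set $\{(i,\pi(i)):1\le i\le k\}$, where $\pi$ is a polynomial over $\mathbb F_q$ of degree less than $2t$. For $T\subseteq U=\{1,\dots,k\}\times\mathbb F_q$, let $A(T)=1$ iff $T$ contains a graph.

This is Andreev's function \cite{And85}. The next lemma is Razborov's approximation argument \cite{Raz85,AB87}, in the form used by Cavalar, Kumar and Rossman \cite{CKR22} for a closely related function. We include the proof for the parameters we need.

A family of $j$-element sets is \emph{$\kappa$-spread} if each nonempty set $Y$ lies in at most $\kappa^{j-|Y|}$ members. A \emph{$p$-random} set contains each element independently with probability $p$. The spread lemma \cite{ALWZ21,Rao20}, as stated in \cite[Theorem 3]{BCW21}, gives a constant $B\ge1$ with the following property. If $j\ge2$, $0<p,\varepsilon\le1/2$ and $\kappa\ge Bp^{-1}\log(j/\varepsilon)$, then a $p$-random set contains a member of any given $\kappa$-spread family of at least $\kappa^j$ sets of size $j$ with probability greater than $1-\varepsilon$.

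\begin{lemma}\label{l-mono}
Suppose $0<p\le1/2$, $q^{2t}p^k\le1/4$, and $\kappa:=7Bp^{-1}t\log q\le q/4$. Then every monotone circuit for $A$ has at least $\frac23(q/\kappa)^t$ gates.
\end{lemma}
\pf Let $G$ be the graph of a uniformly random polynomial of degree less than $2t$, and let $W\subseteq U$ be $p$-random. A set of size $j\le2t$ is contained in $G$ with probability at most $q^{-j}$. Also $A(G)=1$, and $\Pr[A(W)=1]\le q^{2t}p^k\le1/4$. Say that a family \emph{accepts} the supersets of its members, and put $\varepsilon=q^{-6t}$.

Suppose a family has more than $\kappa^j$ members of size $j\le2t$. Choose a maximal set $Z$ contained in more than $\kappa^{j-|Z|}$ of them; the empty set qualifies. Then $|Z|<j$, and removing $Z$ from these members gives a $\kappa$-spread family. With probability at least $1-\varepsilon$, $W$ contains one of its members. This follows from the spread lemma, or from $(1-p)^\kappa\le\varepsilon$ if $j-|Z|=1$. So adding $Z$ to the original family changes its verdict on $W$ with probability at most $\varepsilon$.

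We assign to each node an antichain of sets of size at most $t$, with at most $\kappa^j$ members of size $j$. Inputs and constants are represented exactly. At a gate we proceed in three steps.
\begin{enumerate}
\item Take the minimal members of the union of the two incoming families (for OR), or of the family of pairwise unions (for AND).
\item While some size $j$ has more than $\kappa^j$ members, add a set $Z$ as above and delete its proper supersets.
\item Delete the members of size greater than $t$.
\end{enumerate}
Each $Z$ is a proper subset of a member of the current antichain, so it was not accepted before. It stays accepted for the rest of step 2. Hence this step has at most $(kq+1)^{2t}\le q^{5t}$ rounds, and makes $W$ newly accepted with probability at most $q^{5t}\varepsilon=q^{-t}$. Step 3 makes $G$ newly rejected with probability at most $\sum_{j>t}(\kappa/q)^j\le(\kappa/q)^t$.

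Suppose the family at the output contains $\emptyset$. Then it wrongly accepts $W$ with probability at least $3/4$, so there are at least $\frac34q^t$ gates. Otherwise it accepts $G$ with probability at most $\sum_{j\ge1}4^{-j}=1/3$, so there are at least $\frac23(q/\kappa)^t$ gates. \qed

\begin{lemma}\label{l-vec}
Let $v_a$, for $a\in D$, and $\tau$ be vectors in $\{0,\dots,\gamma\}^d$. For $T\subseteq D$, let $g(T)=1$ iff the vectors of some subset of $T$ sum to $\tau$. Assume $g(D)=1$. For each $F\in\{\Sum,\Avg,\Times\}$ there is an atom $\ell$ of the form $F\ne\beta$, with domain $D\cup E$ and $|E|\le1$, such that
\[
(D\setminus T)\cup E\models_{D\cup E}\ell\quad\text{iff}\quad g(T)=0.
\]
The bit length $b$ is polynomial in $n,d,\gamma$. For \Sum\ it is $O(d\log(n\gamma+1))$.
\end{lemma}
\pf Put $\sigma=\sum_{a\in D}v_a-\tau$, a nonnegative vector. A set $J$ with $D\setminus T\subseteq J\subseteq D$ has vector sum $\sigma$ iff $D\setminus J\subseteq T$ has vector sum $\tau$. It therefore suffices to express $\sum_{a\in J}v_a\ne\sigma$.

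For \Sum, read the vectors as numbers in base $n\gamma+1$; no carries occur. For \Times, read them as the exponents of the first $d$ primes. In both cases $E=\emptyset$. For \Avg, take the atom $\Sum\ne\beta$ just built, let $E$ consist of a new atom of weight $-\beta$, and use $\Avg\ne0$. \qed

\begin{theorem}\label{t-hard}
There is a constant $c>0$ for which the following hold.
\begin{itemize}
\item[(i)] Let $F\in\{\Sum,\Avg,\Times\}$. For every sufficiently large $n$, there is an atom $\ell$ of the form $F\ne\beta$ on $n$ atoms, with $b=n^{O(1)}$, such that for every finite $m$,
\[
m\cdot u_m(\ell)^2\ \ge\ 2^{c\sqrt n/\log n}.
\]
\item[(ii)] For infinitely many $b$, there is an atom $\ell$ of the form $\Sum\ne\beta$, with $n=b^{O(1)}$, such that $u_1(\ell)\ge2^{cb}$.
\end{itemize}
\end{theorem}
\pf The vectors $(\pi(1),\dots,\pi(k))$ form a linear code of dimension $2t$. Let $\Lambda$ be a parity-check matrix for it, with $k-2t$ rows and columns $\Lambda_1,\dots,\Lambda_k$. We define vectors with $d=k+(k-2t)$ coordinates.
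\begin{itemize}
\item The atom $(i,x)\in U$ has the $i$th unit vector in the first $k$ coordinates. It has $x\Lambda_i$ in the others, with entries written as integers in $\{0,\dots,q-1\}$.
\item For each of the last $k-2t$ coordinates there are $k$ \emph{slack} atoms, with $q$ in that coordinate and $0$ elsewhere.
\item The target $\tau$ has $1$ in each of the first $k$ coordinates and $kq$ in the others.
\end{itemize}
A subset of $U$ can be completed by slack atoms to sum to $\tau$ iff it has one element for each $i$ and all its check sums are divisible by $q$. This says precisely that it is a graph. Hence fixing the slack inputs of $g$ to $1$ gives $A$. There are at most $2kq$ atoms, and we may take $\gamma=kq$.

Let $\ell$ be given by Lemma~\ref{l-vec}. The function $I\mapsto1-g(D\setminus I)$ is the dual of $g$, and exchanging AND with OR and $0$ with $1$ dualizes a monotone circuit. By Corollary~\ref{c-circ}(i), $A$ has a monotone circuit of size $O(m(u_m(\ell)+n)^2)$.

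For (i), choose a prime $q=\Theta(\sqrt n)$ with $2q^2<n$, and pad with zero vectors so that $\ell$ has $n$ atoms. Take $k=q$, $p=1/2$ and $t=\lfloor q/(56B\log q)\rfloor$. Then $\kappa\le q/4$ and $q^{2t}p^k\le2^{q/28-q}\le1/4$. Lemma~\ref{l-mono} gives the bound $\frac23 4^t=2^{\Omega(\sqrt n/\log n)}$.

For (ii), take $q$ large, $t=\lfloor q^{1/4}\rfloor$, $k=12t$ and $p=q^{-1/4}$. Then $q^{2t}p^k=q^{-t}$ and $\kappa\le q^{3/4}$. Lemma~\ref{l-mono} gives the bound $\frac23q^{t/4}$. Here $b=O(t\log q)$ and $n=O(t^5)$, and $b\ge t$ because $\beta$ has at least $k$ digits. \qed

Thus each of the three exceptions in Theorem~\ref{t-easy} is necessary, and the pseudo-polynomial bound given there is optimal up to a polynomial. By part (i), even allowing $2^{o(\sqrt n/\log n)}$ copies of each answer set does not help. With no limit on the copies, the question becomes equivalent to a standard open problem.

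\begin{theorem}\label{t-np}
Let $F\in\{\Sum,\Avg,\Times\}$. Then $u_\infty(\ell)$ is polynomially bounded in $n$ and $b$, over all atoms $\ell$ of the form $F\ne\beta$, iff $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.
\end{theorem}
\pf The inclusion is equivalent to every coNP language having nondeterministic circuits of polynomial size. Recognizing solutions is in coNP and evaluating $\ell$ is in P, so the inclusion gives the bound by Corollary~\ref{c-circ}(ii).

Conversely, apply Lemma~\ref{l-vec} to the incidence vectors of all $3$-element subsets of $\{1,\dots,3r\}$, with $\tau=(1,\dots,1)$. Then $g$ is the NP-complete problem of exact cover by $3$-sets. Moreover, $g(T)=0$ iff $\langle(D\setminus T)\cup E,\emptyset\rangle$ is a solution of $\ell$. Corollary~\ref{c-circ}(ii) turns the bound into polynomial nondeterministic circuits for this coNP-complete problem. \qed

An aggregate can be hard to unfold faithfully even when its solutions are easy to recognize.

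\begin{example}\rm
Let the weights lie in $\mathbb F_2^d$, and let $\ell$ state that their sum, the bitwise XOR, differs from $\beta$. Gaussian elimination recognizes solutions, so $u_\infty(\ell)$ is polynomial in $n$ and $d$.

Now let the atoms be all parity equations on three out of $r$ variables. The weight of an equation is its coefficient vector followed by its right-hand side. Let $\beta$ be the sum of all weights plus $(0,\dots,0,1)$. Then $D\setminus T\models_D\ell$ iff no subset of $T$ sums to the equation $0=1$, that is, iff $T$ is satisfiable. The monotone function that tests $T$ for unsatisfiability requires monotone circuits of size $2^{r^{\Omega(1)}}$ \cite{GKRS19}. By Corollary~\ref{c-circ}(i) and duality, $u_1(\ell)\ge2^{n^{\Omega(1)}}$. \hfill$\Box$
\end{example}

\section{Unfolding over Infinite Domains}\label{s-inf}

We now allow countable programs, contexts and domains. Rule bodies remain finite, and the definitions of Section~\ref{s-lang} are unchanged. In particular, an answer set $M$ of a nondisjunctive program is the least model of its unfolding relative to $M$, which may take transfinitely many steps to reach.

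Give $2^D$ the product topology. We use standard facts about analytic sets, the projections of Borel sets \cite{Kec95}. They are closed under projections and countable unions and intersections. By Suslin's theorem, an analytic set with analytic complement is Borel.

\begin{theorem}\label{t-inf}
For an aggregate atom $\ell$ with countable domain $D$, the following are equivalent.
\begin{itemize}
\item[(i)] $h\leftarrow\ell$ has a countable normal $\infty$-replacement.
\item[(ii)] $h\leftarrow\ell$ has a countable normal exact replacement.
\item[(iii)] Both of the following hold:
\begin{itemize}
\item[(a)] whenever $I\models_M\ell$, there is a finite $S\subseteq I$ with $S\models_M\ell$;
\item[(b)] for each finite $S\subseteq D$, the set $\mathcal B_S=\{M: S\subseteq M\subseteq D,\ S\models_M\ell\}$ is Borel.
\end{itemize}
\end{itemize}
\end{theorem}
\pf Lemma~\ref{l-trace} shows that (ii) implies (i).

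Assume (i), and define $\ok$ and $\val$ as in the second half of the proof of Theorem~\ref{t-cert}. That proof used finiteness only to count gates, so (C1)--(C3) hold. Since bodies are finite, $h\in L_N(I)$ iff there is a finite derivation of $h$. Such a derivation uses finitely many atoms of $I$, so (C3) gives (a).

There are countably many finite derivations, so $\ok$ and $\val$ are Borel relations. By (C3), $\mathcal B_S$ is analytic. By (C1) and (C2), so is $\{J:J\not\models\ell\}$. Now $M\notin\mathcal B_S$ iff $S\not\subseteq M$, or some $J$ with $S\subseteq J\subseteq M$ violates $\ell$. The complement of $\mathcal B_S$ is therefore analytic too, and (b) follows.

Assume (iii). Each $\mathcal B_S$ is built from sets $\{M:a\notin M\}$ by a countable well-founded tree of unions and complements. Introduce an auxiliary atom for each node, with the following rules: $g\leftarrow\naf a$ for a leaf; $g\leftarrow g_i$ for each child $g_i$ of a union; and $g\leftarrow\naf g_1$ for a complement. With $g_S$ denoting the root, add
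\[
h\leftarrow S,\,g_S\qquad\text{for each finite }S\subseteq D.
\]
Fix $V$ and put $M=V\cap D$. By induction on the trees, $V$ together with the node rules has a unique answer set $N$, and $g_S\in N$ iff $M\in\mathcal B_S$. No node rule has an atom of $D$ in its positive body. So every $K\subseteq N$ that satisfies these rules relative to $N$ contains all auxiliary atoms of $N$. By (a), the body of some rule for $h$ then holds in $K$ iff $K^\circ\models_V\ell$. With Observation~\ref{o-split}, this proves exactness. \qed

\begin{example}\rm
With nonnegative real weights, $\Sum>\beta$ and $\Sum\le\beta$ satisfy (iii). Now take the weights $1,\frac12,\frac14,\dots$ and the atom $\Sum\ge2$. Apart from an atom of weight zero, this is the aggregate of the program $P_8$ in \cite[Section 6.1]{SPE}. It is true in $D$ and in no finite set, so (a) fails and it has no normal replacement. \hfill$\Box$
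\end{example}

For this aggregate, giving up modularity does not help in general.

\begin{proposition}
There is a countable nondisjunctive program, whose only aggregates are copies of $\Sum\ge2$ with weights $1,\frac12,\frac14,\dots$, such that its answer sets are not the projections of the answer sets of any countable normal program.
\end{proposition}
\pf For each finite sequence $s$ of natural numbers, let $\ell_s$ be the copy in which the atom $\wf(si)$ has weight $2^{-i}$, for $i\ge0$. Take the constraint $\bot\leftarrow\naf\wf(\langle\rangle)$ and, for all $s$, the rules
\[
\mathit{in}(s)\leftarrow\naf\mathit{out}(s)\qquad \mathit{out}(s)\leftarrow\naf\mathit{in}(s)\qquad
\wf(s)\leftarrow\mathit{out}(s)\qquad \wf(s)\leftarrow\ell_s.
\]
We have $I\models_M\ell_s$ iff $I$ contains every $\wf(si)$. Hence a tree is the $\mathit{in}$-part of an answer set iff it has no infinite branch. The set of such trees is not analytic \cite{Kec95}. The answer sets of a countable normal program form a Borel set, so the trees among their $\mathit{in}$-parts form an analytic set. \qed

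\section{Related Work}\label{s-rel}

\subsection{Translations of Aggregates}

The translations of \cite{PDB03,SPE} enumerate solutions. Shen, You and Yuan \cite{SYY09} use one auxiliary atom per aggregate and a condensed representation of its solutions, which can still be exponential.

The closest positive result for the present semantics is that of Liu and You \cite{LY13}. Combined with the normalization of weight rules \cite{BGJ14}, their encodings already give compact normal programs for most standard aggregates. Most of Theorem~\ref{t-easy} is thus a restatement in our framework, to which we add the product cases. The new part of the classification is the unconditional impossibility in Theorem~\ref{t-hard} and the equivalence in Theorem~\ref{t-np}. The latter builds on the known intractability of recognizing solutions \cite{SP07}.

Saturation is due to Eiter and Gottlob \cite{EG95}. Alviano, Faber and Gebser \cite{AFG15} use it to give a polynomial, faithful and modular translation of common aggregates under the semantics of \cite{FPL11}. Their encoding evaluates an aggregate at the smaller interpretation $I$ itself. Ours evaluates it at a private set between $I$ and $M$, and applies to any circuit. Their argument that disjunction is needed assumes that the polynomial hierarchy does not collapse.

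\subsection{Circuit Complexity}

Contexts made of facts and rules with one body atom are a familiar tool in the theory of strong equivalence \cite{LPV01}. Unrolling positive programs into monotone circuits goes back at least to \cite{ACY95}. The relation $I\models_M\ell$ is one half of the three-valued evaluation studied for hazard-free circuits, whose connection with monotone complexity was found by Ikenmeyer et al.\ \cite{IKL19}. The additional point in Theorem~\ref{t-cert} is that a normal program can guess, and that faithfulness forces one guess to serve every $I$.

We claim no new monotone circuit lower bound. The exponent $\sqrt n/\log n$ is that of \cite{CKR22}, and Sheshadri \cite{She26} has recently obtained $\sqrt n$ for a linear span test.

\subsection{Infinite Programs}

Infinite aggregates can be given a meaning by fixpoint operators \cite{SP07} or by infinitary formulas \cite{HLT15}. Theorem~\ref{t-inf} says when ordinary rules suffice. Its proof adapts ideas from the descriptive complexity of stable models \cite{MNR94} and of locally stratified programs \cite{BMS95}.

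\section{Discussions}\label{s-disc}

\subsection{The Role of Modularity}

Theorems~\ref{t-hard} and~\ref{t-np} concern replacements that leave their context unchanged. The lower bounds need correctness only for contexts made of facts and rules $a\leftarrow h$. They say nothing about translations that inspect and rewrite the whole program.

\subsection{Richer Target Languages}

Suppose a nondisjunctive replacement may itself use the polynomial cases of Theorem~\ref{t-easy}, such as weight rules, with weights counted in binary. Lemma~\ref{l-nf} and Theorem~\ref{t-easy} remove these aggregates exactly and at polynomial cost. Theorem~\ref{t-hard} therefore holds for such targets as well, with a smaller constant $c$.

\section{Conclusions and Future Work}\label{s-conc}

For finite ground programs with aggregates given by circuits, the exponential unfolding of \cite{SPE} can be replaced by a faithful modular one of linear size, at the price of disjunction. Without disjunction, the size of modular unfoldings is governed by certifiers. Exactly three standard aggregates then have no polynomial faithful one. On countable domains, a modular unfolding into normal rules exists precisely under a finiteness condition and a Borel condition.

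We have not determined the exact growth of $u_1$ for $\Sum\ne\beta$ as a function of $n$ alone: our bounds are $2^{\Omega(\sqrt n/\log n)}$ and, by Lemma~\ref{l-bdd}, $O(2^n)$. It also remains to compare the translation of Section~\ref{s-disj} experimentally with the enumeration of solutions.

\end{document}
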